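\documentclass[letterpaper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\pref}{\succcurlyeq}
\newcommand{\rd}{\mathit{RD}}
\newcommand{\rsd}{\mathit{RSD}}
\newcommand{\crd}{\mathit{CRD}}
\newcommand{\sd}{\mathit{SD}}
\newcommand{\K}{\mathcal{K}}

\title{The Price of Extending Random Dictatorship to Weak Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Take any preference profile in which each agent has at most one non-singleton indifference class, and add sufficiently many suitably ranked Pareto-dominated alternatives. We show that, at some relabeling of the resulting profile and up to an arbitrarily small error, any given strongly strategyproof social decision scheme is stochastically dominated for all agents by a lottery over serial dictatorships, and by random serial dictatorship if the scheme is anonymous. Neither efficiency nor neutrality is assumed.
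As a consequence, for an even number $n\ge 6$ of agents and sufficiently many alternatives, every anonymous and strongly strategyproof scheme sometimes gives each agent a favorite alternative with probability below $2/n$, although a lottery that all agents prefer does so with probability $1/2$. For extensions of random dictatorship, this loss of $n/4$ is tight up to a factor of four. Under weak strategyproofness, a new extension reduces the loss to at most $(4n)^{1/3}$.
\end{abstract}

\noindent\textbf{JEL Classification Codes:} D61, D71, D82

\section{Introduction}

The theory of strategyproof voting with lotteries rests on a theorem by \citet{Gibb77}. When preferences are strict, every strongly strategyproof social decision scheme is a mixture of schemes that consult a single agent and schemes that only ever choose between two fixed alternatives. Anonymity and \emph{ex post} efficiency then single out \emph{random dictatorship ($\rd$)}. When ties are allowed, the dictator may have several favorites, and one has to decide who chooses among them. The weak random dictatorship theorems of \citet{Hyll80} and \citet{Nand13} leave this choice open. The customary answer is \emph{random serial dictatorship ($\rsd$)}, which hands the choice to the other agents in random order. However, $\rsd$ may return a lottery that is stochastically dominated for all agents \citep{BoMo01}.

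\citet{BBS16} showed that some inefficiency is unavoidable for all anonymous and neutral extensions of $\rd$, even under weak strategyproofness. \citet{BBEG18} dropped the requirement of extending $\rd$ \citep[see also][]{BrLe25}, and \citet{Bran26} dropped the symmetry assumptions: with at least four alternatives, efficiency and weak strategyproofness make some coalition of at most three agents decisive. A related impossibility holds for dichotomous preferences \citep{BBPS21}. These theorems do not say how much efficiency is lost, or whether some strategyproof scheme loses much less than $\rsd$. There was reason to hope for such a scheme. On dichotomous preferences, the outcome of $\rsd$ can be improved for all $n$ agents by a factor of order $n/\log n$, whereas the worst case for the conditional utilitarian rule of \citet{Dudd15}, which is strategyproof on that domain, is of order $n^{1/3}$ \citep{ABM20}.

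We show that, with many alternatives, strong strategyproofness rules this out. Our main result (Theorem~\ref{thm:main}) starts from an arbitrary profile in which each agent has at most one non-singleton indifference class and pads it with Pareto-dominated alternatives. This changes neither the outcome of $\rsd$ nor the set of efficient lotteries. Yet, at a suitable relabeling of the padded profile, any given anonymous and strongly strategyproof scheme is at most as good as $\rsd$, up to an arbitrarily small error, simultaneously for all agents and all of their utility functions. Without anonymity, the same is true for some lottery over serial dictatorships. No efficiency axiom is imposed, so serial dictatorships emerge from incentives alone. The restriction on indifference classes cannot be omitted (Proposition~\ref{prop:two}).

Every such profile at which $\rsd$ performs badly thus yields one at which any other anonymous and strongly strategyproof scheme does, too. We use this to show that, for sufficiently many alternatives, each of these schemes can be improved for all agents by a factor linear in $n$, which is the worst possible order for a strongly strategyproof extension of $\rd$ (Theorem~\ref{thm:linear}). Here, unlike in the impossibility theorems above, the notion of strategyproofness matters: we construct a weakly strategyproof extension of $\rd$ for which the factor is at most $(4n)^{1/3}$ (Theorem~\ref{thm:weak}).

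Symmetrizing Gibbard's decomposition is a familiar technique for strict preferences \citep{Barb79,FiMi14}, and \citet{FFZ14} have shown that $\rsd$ has asymptotically optimal worst-case welfare in one-sided matching. Our proof applies Gibbard's theorem once for each set of agents who report ties and links the resulting decompositions by inclusion--exclusion.

\section{Preliminaries}

There is a set $N=\{1,\dots,n\}$ of $n\ge 2$ agents and a finite set $A$ of alternatives. For $K\subseteq N$, we abbreviate $K\cup\{j\}$ by $K+j$ and $K\setminus\{i\}$ by $K-i$. A \emph{profile} $R=({\pref_1},\dots,{\pref_n})$ consists of one complete and transitive relation on $A$ per agent, and $R_K$ lists the relations of the agents in $K$. We write relations from best to worst and put tied alternatives in braces. The \emph{upper contour sets} of $\pref_i$ are the sets $\{y\colon y\pref_i x\}$ for $x\in A$. The smallest of them, $T_i$, contains the \emph{favorites} of agent $i$. A relation is \emph{strict} if all its indifference classes are singletons. A profile is \emph{simple} if each agent has at most one indifference class that is not a singleton.

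An alternative $x$ \emph{Pareto-dominates} $y$ if $x\pref_i y$ for all $i$ and at least one of these preferences is strict. A profile $R'$ on $A'\supseteq A$ is a \emph{padding} of $R$ if it agrees with $R$ on $A$ and every alternative in $A'\setminus A$ is Pareto-dominated by one in $A$.

A \emph{social decision scheme (SDS)} $f$ on $A$ assigns a lottery $f(R)$ over $A$ to every profile $R$. For any vector $p\in\mathbb{R}^A$ and $Z\subseteq A$, let $p(Z)=\sum_{x\in Z}p(x)$. An SDS is \emph{anonymous} if permuting the agents never changes its outcome. Given a permutation $\sigma$ of $A$, the profile $R^\sigma$ arises from $R$ by renaming each $x$ as $\sigma(x)$, and $f^\sigma$ is defined by $f^\sigma(R)(x)=f(R^\sigma)(\sigma(x))$. A statement about $f^\sigma$ at $R$ is thus a statement about $f$ at the relabeled profile $R^\sigma$. An SDS is \emph{neutral} if $f^\sigma=f$ for all $\sigma$.

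In a \emph{serial dictatorship}, the agents act in a given order and each discards all but his best remaining alternatives. Any final tie is broken uniformly at random. We denote by $\rsd_\mu$ the SDS that draws the order from the distribution $\mu$, and by $\rsd$ the case of uniform $\mu$. If the process starts from $X\subseteq A$ rather than $A$, we write $\rsd(R,X)$. A serial dictatorship selects the lexicographically maximal alternatives, so $\rsd_\mu(R')=\rsd_\mu(R)$ for every padding $R'$ of $R$. When all agents have unique favorites, $\rsd$ reduces to $\rd$, which implements the favorite of a uniformly drawn agent. An \emph{extension of $\rd$} is an SDS that agrees with $\rd$ on these profiles.

\section{Efficiency and Strategyproofness}

Agents compare lotteries by \emph{stochastic dominance ($\sd$)}: $p\pref_i^{\sd}q$ if $p(U)\ge q(U)$ for all upper contour sets $U$ of $\pref_i$, and $p\succ_i^{\sd}q$ if, in addition, one of these inequalities is strict. A lottery $p$ is \emph{$\sd$-efficient} if no lottery $q$ satisfies $q\pref_i^{\sd}p$ for all $i$ and $q\succ_i^{\sd}p$ for some $i$. An SDS is \emph{ex post efficient} if it never puts positive probability on a Pareto-dominated alternative.

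To measure inefficiency, let $\alpha\ge 1$ and call a lottery $p$ \emph{$\alpha$-improvable} if there is a lottery $q$ such that
\[
q\pref_i^{\sd}p\quad\text{and}\quad q(T_i)>\alpha\, p(T_i)\qquad\text{for all }i\in N\text.
\]
Then all agents prefer $q$, whatever their utility functions are, and $q$ multiplies everyone's chance of obtaining a favorite by more than $\alpha$. An $\sd$-efficient lottery is not even $1$-improvable. For dichotomous preferences, this is essentially the measure of \citet{ABM20}.

An SDS $f$ is \emph{strongly $\sd$-strategyproof} if $f(R)\pref_i^{\sd}f(R')$ whenever $R$ and $R'$ differ only in the relation of agent $i$. It is \emph{weakly $\sd$-strategyproof} if $f(R')\succ_i^{\sd}f(R)$ never holds for such profiles. Serial dictatorships, starting from any set $X$, are strongly $\sd$-strategyproof, and this property is preserved by mixing and relabeling. Applying the definition in both directions yields the following \emph{invariance} property of strongly $\sd$-strategyproof SDSs: if $U$ is an upper contour set of two reports of an agent, then switching between these reports does not change the probability of $U$.

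We need one result from the literature. \citet[Theorem~1]{Gibb77} proved that every strongly $\sd$-strategyproof SDS $g$ on the domain of strict profiles is a convex combination of finitely many strongly $\sd$-strategyproof SDSs, each of which either depends on the report of only one agent or only assigns positive probability to two fixed alternatives. Collecting terms, we can write
\begin{equation}\label{eq:gibbard}
g(P)=\sum_{j}\varphi_j(P_j)+\delta(P)\qquad\text{with}\qquad 0\le\delta(P)\le d
\end{equation}
for all strict profiles $P$. Here, $\varphi_j$ is a strongly $\sd$-strategyproof one-agent SDS multiplied by a weight in $[0,1]$, and $d(x)$ is the total weight of the two-alternative schemes that involve $x$. In particular, $d$ does not depend on $P$ and its entries sum to at most $2$. If $g$ is anonymous, averaging over all permutations of the agents gives a decomposition in which $\varphi_j$ is the same for all $j$.

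\section{The Result}

Our main theorem compares an arbitrary strongly $\sd$-strategyproof SDS with lotteries over serial dictatorships.

\begin{theorem}\label{thm:main}
Let $R$ be a simple profile on $A$ and $\varepsilon>0$. On every sufficiently large finite set $A'\supseteq A$, there is a padding $R'$ of $R$ with the following property. For every strongly $\sd$-strategyproof SDS $f$ on $A'$, there are a permutation $\sigma$ of $A'$ and a distribution $\mu$ over orders of the agents such that
\[
f^\sigma(R')(U)\le \rsd_\mu(R')(U)+\varepsilon
\]
for every agent $i$ and every upper contour set $U$ of $\pref'_i$. If $f$ is anonymous, this holds with $\rsd$ in place of $\rsd_\mu$.
\end{theorem}

The inequalities say that no agent's expected utility exceeds that under $\rsd_\mu$ by more than $\varepsilon$, for any consistent utility function with values in $[0,1]$. The padding does not depend on $f$, and no relabeling is needed if $f$ is neutral.

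\begin{proof}
We first construct $R'$. We then express $f(R')$ as a sum with one term for each set $K$ of agents. Apart from small errors, this term passes probability from $K$ to single agents outside $K$, and $K$ cannot pass on more than it has received. The resulting flow defines $\mu$.

\medskip\noindent\emph{Step 1: The padding.}
For each agent $i$, fix an indifference class $C_i$ such that all his other classes are singletons. Let $X_K=\bigcap_{i\in K}C_i$, with $X_\emptyset=A$, and
\[
\K=\{K\subsetneq N\colon X_K\neq\emptyset\}\text.
\]
This family is closed under taking subsets. A \emph{move} is a pair $(K,j)$ with $K\in\K$ and $j\notin K$. Let $B_{K,j}$ be the set of $j$'s best alternatives in $X_K$. The move is \emph{open} if $B_{K,j}\subseteq C_j$ and $K+j\neq N$. In this case, $B_{K,j}=X_{K+j}$ and $K+j\in\K$. All other moves are \emph{final}. For a final move, $B_{K,j}$ is a singleton or $K+j=N$, so every agent is indifferent among the elements of $B_{K,j}$.

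Let $M\ge 2$ be an integer. The new alternatives form disjoint sets $D_K$, one for each $K\in\K$, and $E_{K,j}$, one for each final move, with
\[
|D_K|=M^{2(n-|K|)}\qquad\text{and}\qquad |E_{K,j}|=M^{2(n-|K|)-1}\text.
\]
Any further elements of $A'$ are added to $D_\emptyset$. We refer to these sets and to the singletons $\{x\}$ with $x\in A$ as \emph{blocks}. The number of blocks does not depend on $M$, and if one block is larger than another, it is at least $M$ times as large. In $R'$, agent $i$ ranks $A$ as before and places the new blocks as follows.
\begin{itemize}
\item The blocks $D_K$ and $E_{K,j}$ with $i\in K$ join the class $C_i$. The enlarged class is denoted by $C'_i$.
\item Each block $E_{K,i}$ is placed below the class that contains $B_{K,i}$ and above all lower classes of $\pref_i$.
\item The remaining blocks, his \emph{bottom blocks}, are placed below everything else.
\end{itemize}
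In the last two cases, all alternatives are ranked strictly, block by block, and among blocks assigned to the same place the larger ones come first. Every alternative in $D_K$ is Pareto-dominated by those in $X_K$, and every alternative in $E_{K,j}$ by those in $B_{K,j}$. Hence, $R'$ is a padding of $R$.

Let $P_i$ be the strict relation obtained from $\pref'_i$ by ordering $C'_i$ block by block, again with larger blocks first. Let $Y_K=\bigcap_{i\in K}C'_i$, with $Y_\emptyset=A'$. Then $Y_K$ consists of $X_K$ and all blocks $D_L$ and $E_{L,\ell}$ with $L\supseteq K$. It is empty unless $K\in\K$ or $K=N$. For $K\in\K$, its unique largest block is $D_K$. Define the \emph{head} of a move by
\[
H_{K,j}=\begin{cases}D_{K+j}&\text{if $(K,j)$ is open,}\\ B_{K,j}\cup E_{K,j}&\text{if $(K,j)$ is final.}\end{cases}
\]
We claim that every move $(K,j)$ has the following property.
\begin{itemize}
\item[$(*)$] Every block in $Y_K\setminus(D_K\cup H_{K,j})$ is ranked by $P_j$ below a larger block of $Y_K$.
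\end{itemize}
For bottom blocks of agent $j$, the larger block is $D_K$. The other blocks in question are of three kinds: singletons in $X_K$, blocks $E_{L,j}$ with $L\supsetneq K$, and blocks $D_L$ or $E_{L,\ell}$ with $L\supseteq K+j$. Those of the second kind lie below the class containing $B_{K,j}$, because $B_{L,j}\subseteq X_K$. Those of the third kind lie in $C'_j$. If the move is open, then $B_{K,j}\subseteq C_j$, so all three kinds are smaller than $D_{K+j}$ and ranked below it. If the move is final, all three kinds are smaller than $E_{K,j}$, and the first two are ranked below it by construction. The third kind only exists if $K+j\in\K$. In that case, $X_K$ meets $C_j$ but $B_{K,j}\not\subseteq C_j$, so $C'_j$ lies below $E_{K,j}$ as well. This proves $(*)$.

For a move $(K,j)$, let $P_j^K$ arise from $P_j$ by moving $Y_K$ to the bottom, without changing the order within $Y_K$ or within its complement. Note that $P_j^\emptyset=P_j$.

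\medskip\noindent\emph{Step 2: The relabeling.}
In what follows, constants hidden in $O(1/M)$ depend only on $n$ and $|A|$. For each $S\in\K$ and each tuple $Q$ of reports of the agents in $S$, the function $f(Q,\cdot)$ is a strongly $\sd$-strategyproof SDS on the strict profiles of $N\setminus S$. Fix a decomposition \eqref{eq:gibbard} of it, with components $\varphi_j[Q]$ and bound $d[Q]$. If $f$ is anonymous, choose it so that $\varphi_j[Q]$ does not depend on $j$. For a permutation $\sigma$ of $A'$, we obtain a decomposition of $f^\sigma(R'_S,\cdot)$ with
\[
\varphi_j^{S,\sigma}(\succ)(x)=\varphi_j[(R'_S)^\sigma](\succ^\sigma)(\sigma(x))
\qquad\text{and}\qquad
d^{S,\sigma}(x)=d[(R'_S)^\sigma](\sigma(x))\text.
\]
Let $\bar\varphi^S_j$ and $\bar d^S$ be the averages over all $\sigma$.

Let $\tau$ be the transposition of two alternatives $y,y'\in Y_S$. All agents in $S$ are indifferent between them, so $(R'_S)^\tau=R'_S$. Replacing $\sigma$ by $\sigma\tau$ in the averages gives
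\[
\bar d^S(y)=\bar d^S(y')\qquad\text{and}\qquad \bar\varphi_j^S(\succ)(x)=\bar\varphi_j^S(\succ^\tau)(\tau(x))\quad\text{for all }x\in A'\text.
\]
The first equation implies $\bar d^S(Y_S\setminus D_S)\le 2|Y_S\setminus D_S|/|Y_S|=O(1/M)$. Now suppose that $y'\succ y$ and let $U$ be the upper contour set of $y'$ in $\succ$. By strategyproofness and the second equation,
\[
\bar\varphi_j^S(\succ)(U)\ge\bar\varphi_j^S(\succ^\tau)(U)=\bar\varphi_j^S(\succ)(U)-\bar\varphi_j^S(\succ)(y')+\bar\varphi_j^S(\succ)(y)\text.
\]
Thus, $y$ receives at most as much probability as $y'$. It follows that $\bar\varphi_j^S(\succ)(Z)\le 1/M$ whenever $\succ$ ranks a block $Z\subseteq Y_S$ below a larger block of $Y_S$.

Consider the following quantities, for all $S\in\K$.
\begin{enumerate}
\item[(a)] $d^{S,\sigma}(Y_S\setminus D_S)$.
\item[(b)] $\varphi_j^{S,\sigma}(P_j^K)(Z)$, where $j\notin S$, $(K,j)$ is a move, and $Z\subseteq Y_S$ is a block that $P_j^K$ ranks below a larger block of $Y_S$.
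\end{enumerate}
They are nonnegative, their number does not depend on $M$, and the average of their sum over all $\sigma$ is $O(1/M)$. Hence, there is one $\sigma$ for which all of them are $O(1/M)$. We fix this $\sigma$, write $f$ for $f^\sigma$, and denote the components of the decomposition of $f(R'_S,\cdot)$ by $\varphi_j^S$ and $\delta^S$.

\medskip\noindent\emph{Step 3: Inclusion--exclusion.}
Let $R^S$ be the profile in which the agents in $S$ report as in $R'$ and every other agent $j$ reports $P_j$. Define
\[
\Delta_K=\sum_{S\subseteq K}(-1)^{|K\setminus S|}f(R^S)\text,\qquad\text{so that}\qquad f(R^L)=\sum_{K\subseteq L}\Delta_K
\]
for all $L\subseteq N$. The vectors $\Delta_K$ have three properties.
\begin{enumerate}
\item[(i)] If $i\in K$ and $U$ is an upper contour set of $\pref'_i$, then $\Delta_K(U)=0$.
\item[(ii)] $\Delta_K(y)=0$ for all $y\notin Y_K$.
\item[(iii)] For $K\in\K$, the vector $\Delta_K$ does not change if, in all terms of its definition, every agent $j\notin K$ reports $P_j^K$ instead of $P_j$.
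\end{enumerate}
In (i), $U$ is also an upper contour set of $P_i$, so the terms for $S$ and $S+i$ cancel by invariance. In (ii), some $i\in K$ has $y\notin C'_i$. Then $\{y\}$ is an indifference class of $\pref'_i$, and the claim follows from (i). For (iii), let an agent $j\notin K$ swap two adjacent alternatives $y$ and $z$ with $z\notin Y_K$. By invariance, each term only changes by a transfer of probability between $y$ and $z$. The proof of (ii) applies to arbitrary reports of the agents outside $K$, so $\Delta_K(z)=0$ before and after the swap. Hence, $\Delta_K$ is unchanged. A sequence of such swaps turns $P_j$ into $P_j^K$.

Now fix $K\in\K$ and compute $\Delta_K$ from the reports in (iii). For $S\subsetneq K$, we decompose the term for $S$ according to \eqref{eq:gibbard} and bound the probability that its components put on $Y_K$.
\begin{itemize}
\item Since $Y_K\subseteq Y_S\setminus D_S$, the component $\delta^S$ contributes $O(1/M)$ by (a).
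\item An agent $j\notin K$ ranks $D_S$ above $Y_K$ in $P_j^K$ and contributes $O(1/M)$ by (b).
\item An agent $i\in K\setminus S$ ranks $D_{S+i}$ above all other blocks of $Y_{S+i}\supseteq Y_K$. By (b), he contributes $O(1/M)$ to $Y_K$ if $S+i\neq K$, and $O(1/M)$ to $Y_K\setminus D_K$ if $S+i=K$.
\end{itemize}
Writing $\delta^K$ for the value of this component at the reports in (iii), we obtain for every $Z\subseteq Y_K$ that
\begin{equation}\label{eq:delta}
\Delta_K(Z)=\sum_{j\notin K}\varphi_j^K(P_j^K)(Z)+\delta^K(Z)-\sum_{i\in K}\varphi_i^{K-i}(P_i)(Z\cap D_K)+O(1/M)\text.
\end{equation}
Define the \emph{weight} of a move by
\[
w_{K,j}=\varphi_j^K(P_j^K)(Y_K)\ge 0\text.
\]
By (a), $\delta^K$ puts probability $O(1/M)$ on $Y_K\setminus D_K$. By $(*)$ and (b), $\varphi_j^K(P_j^K)$ puts probability $O(1/M)$ on $Y_K\setminus(D_K\cup H_{K,j})$. Together with (ii) and \eqref{eq:delta}, this gives
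\begin{equation}\label{eq:head}
\Delta_K(Z)\le\sum_{j\notin K\colon H_{K,j}\cap Z\neq\emptyset}w_{K,j}+O(1/M)\qquad\text{for all }Z\subseteq A'\setminus D_K\text.
\end{equation}

\medskip\noindent\emph{Step 4: The distribution $\mu$.}
Clearly, $\sum_j w_{\emptyset,j}\le 1$. Let $K\in\K$ be nonempty. Properties (i), applied to $U=A'$, and (ii) show that $\Delta_K(Y_K)=0$. So \eqref{eq:delta} implies
\[
\sum_{j\notin K}w_{K,j}\le\sum_{i\in K}\varphi_i^{K-i}(P_i)(D_K)+O(1/M)\le\sum_{i\in K}f(R^{K-i})(D_K)+O(1/M)\text.
\]
We expand $f(R^{K-i})(D_K)=\sum_{S\subseteq K-i}\Delta_S(D_K)$ and apply \eqref{eq:head} to each term. A head $H_{S,j}$ meets $D_K$ only if $(S,j)$ is open and $S+j=K$. For $S\subseteq K-i$, this forces $(S,j)=(K-i,i)$. Therefore,
\begin{equation}\label{eq:flow}
\sum_{j\notin K}w_{K,j}\le\sum_{i\in K\colon (K-i,i)\text{ open}}w_{K-i,i}+O(1/M)\text.
\end{equation}

We define $\mu$ by drawing the agents one at a time. Suppose that $K$ is the set of agents drawn so far. If $K\in\K$ and some $w_{K,j}$ is positive, the next agent is $j$ with probability proportional to $w_{K,j}$. Otherwise, he is drawn uniformly from $N\setminus K$. If $f$ is anonymous, $\varphi_j^K$ does not depend on $j$. As all relations $P_j^K$ rank $Y_K$ last, invariance shows that $w_{K,j}$ does not depend on $j$ either, and $\mu$ is uniform.

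Say that a move $(K,j)$ \emph{occurs} if $K$ is the set of predecessors of $j$ and, for each $i\in K$, the predecessors of $i$ form an open move with $i$. In this event, the serial dictatorship on $R$ has narrowed $A$ down to $X_K$ when $j$ is called, so its outcome lies in $B_{K,j}$. Let $\mu_{K,j}$ be the probability of this event. We have $\sum_j\mu_{\emptyset,j}=1$, and the numbers $\mu_{K,j}$ satisfy \eqref{eq:flow} with equality and without error term. Moreover, for fixed $K$, they are proportional to the weights $w_{K,j}$ unless all these weights vanish. Induction on $|K|$ thus yields
\begin{equation}\label{eq:mu}
w_{K,j}\le\mu_{K,j}+O(1/M)\qquad\text{for all moves }(K,j)\text.
\end{equation}

\medskip\noindent\emph{Step 5: The comparison.}
Let $U$ be an upper contour set of $\pref'_i$. If $A\subseteq U$, then $\rsd_\mu(R')(U)=1$ and there is nothing to show. Otherwise, $U$ meets no bottom block of agent $i$, so $U\cap D_K=\emptyset$ whenever $i\notin K$. By (i), (ii), \eqref{eq:head}, and \eqref{eq:mu},
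\[
f(R')(U)=\sum_{K\in\K\colon i\notin K}\Delta_K(U)\le\sum_{(K,j)\colon i\notin K,\ H_{K,j}\cap U\neq\emptyset}\mu_{K,j}+O(1/M)\text.
\]
Consider a move $(K,j)$ in the last sum. If it is open, then $D_{K+j}$ meets $U$. This requires $j=i$ and $C'_i\subseteq U$, so $B_{K,j}\subseteq U$. If it is final, agent $i$ weakly prefers every element of $B_{K,j}$ to every element of $H_{K,j}$, so again $B_{K,j}\subseteq U$. Hence, the outcome of the serial dictatorship lies in $U$ whenever one of these moves occurs. Any of these moves that occurs is the first move that is final or made by agent $i$, so no two of them occur together. The sum is therefore at most $\rsd_\mu(R)(U\cap A)=\rsd_\mu(R')(U)$. Choosing $M$ so large that the error is at most $\varepsilon$ completes the proof.
\end{proof}

Simplicity of the profile is used in (ii). An agent with two non-singleton classes is indifferent to shifts of probability within both of them, and an SDS can exploit this.

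\begin{proposition}\label{prop:two}
There are a profile $R$ with five agents and four alternatives and, on every finite superset of these alternatives, an anonymous and strongly $\sd$-strategyproof SDS $f$ with the following property. For every padding $R'$ of $R$ and every permutation $\sigma$, some upper contour set $U$ of $\pref'_5$ satisfies $f^\sigma(R')(U)=\rsd(R')(U)+1/120$.
\end{proposition}

\begin{proof}
Let $R$ be given by
\begin{align*}
\pref_1\colon&\{a,c\},\{b,d\}&
\pref_2\colon&\{b,d\},\{a,c\}&
\pref_3\colon&\{a,d\},\{b,c\}\\
\pref_4\colon&\{b,c\},\{a,d\}&
\pref_5\colon&a,c,d,b\text.
\end{align*}
On any profile, we can run $\rsd$ by first drawing the last agent $\ell$. Call a maximal set of alternatives among which the other four agents are all indifferent a \emph{cell}. Acting in random order, these four select a cell that is Pareto-optimal for them, and $\ell$ chooses within it. Suppose that exactly four cells are Pareto-optimal for them and that, up to renaming, they rank these cells as agents $1$ to $4$ rank $a,b,c,d$. Then each cell is selected with probability $1/4$. The cells split uniquely into two pairs, corresponding to $a,b$ and $c,d$, within which none of the four agents is indifferent. We obtain $f$ by adding $1/24$ to the probability of both cells of one pair and subtracting $1/24$ from both cells of the other. The favored pair is the one containing the earliest alternative in a fixed enumeration. Clearly, $f$ is anonymous.

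We check strategyproofness for fixed $\ell$. Agent $\ell$ cannot gain by lying. For a truthful agent other than $\ell$, the shift does not change the probability of any upper contour set. It remains to consider a lie that triggers the shift. We may name agents and cells so that the liar appears as agent $1$ and the favored cells are $a$ and $b$. Let $U$ be one of his true upper contour sets and $u_x$ the probability that the choice of $\ell$ from cell $x$ lies in $U$. The shift increases the probability of $U$ by $(u_a-u_c+u_b-u_d)/24$. Without the shift, the truth is at least as good as the lie in each of the $24$ orders. In the order $1,4,2,3$, it is better by $1-u_c\ge u_a-u_c$. In the order $2,1,3,4$, the lie yields $u_d$ and the truth yields $1$ if $u_b>0$, so the truth is better by at least $u_b-u_d$. Hence, the lie does not pay.

In any relabeled padding of $R$, the shift takes place exactly when $\ell=5$, and agent $5$ chooses the original alternative from each of the four cells. Thus, $f^\sigma(R')=\rsd(R')\pm(a+b-c-d)/120$. Depending on the sign, we let $U$ be agent $5$'s upper contour set of $a$ or of $d$.
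\end{proof}

\section{The Loss of Efficiency}

By Theorem~\ref{thm:main}, a lower bound for all strongly $\sd$-strategyproof SDSs only requires a simple profile that is bad for $\rsd$. Let $h_r=1+1/2+\dots+1/r$.

\begin{theorem}\label{thm:linear}
Let $r\ge 2$, let $n\ge 2rh_r$ be a multiple of $r$, and let the number of alternatives be sufficiently large. For every anonymous and strongly $\sd$-strategyproof SDS $f$, there are a profile $R$ and a lottery $q$ such that, for all $i\in N$,
\[
q\succ_i^{\sd}f(R)\text,\qquad q(T_i)=1-\frac1r\text,\qquad\text{and}\qquad f(R)(T_i)<\frac{rh_r-1}{n}\text.
\]
In particular, $f$ returns an $n/4$-improvable lottery at some profile if $n\ge 6$ is even. On the other hand, no strongly $\sd$-strategyproof extension of $\rd$ ever returns an $n$-improvable lottery.
\end{theorem}

\begin{proof}
Partition $N$ into groups $N_1,\dots,N_r$ of equal size, and call a set of agents \emph{complete} if it meets all groups. There are alternatives $a_1,\dots,a_r$ and an alternative $b_{K,j}$ for each incomplete set $K$ and agent $j$ such that $K+j$ is complete. The favorites of an agent $i\in N_g$ are all $a_k$ with $k\neq g$ and all $b_{K,j}$ with $i\in K$. He ranks the other alternatives strictly: first the alternatives $b_{K,i}$ in order of increasing $|K|$, then $a_g$, and then the rest. This profile is simple.

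Consider an order of the agents. Let $K+j$ be its shortest complete initial segment, where $j$ comes last, and let $t=|K|+1$. The agents in $K$ have common favorites, namely the alternative $a_g$ with $j\in N_g$ and all $b_{L,\ell}$ with $L\supseteq K$. None of these is a favorite of $j$, so he selects $b_{K,j}$. Hence, the first $t-1$ agents obtain a favorite, and each agent after the first $t$ obtains an alternative that he ranks below all of $a_1,\dots,a_r$.

In a uniformly random order, once exactly $k$ groups have appeared, where $1\le k<r$, the next agent belongs to a new group with probability greater than $(r-k)/r$. Thus, $\mathbb{E}[t]<rh_r$. For $i\in N_g$, let $U_i$ be the upper contour set of $a_g$. Since the groups have equal size, $\rsd$ assigns probability $(\mathbb{E}[t]-1)/n$ to $T_i$ and $\mathbb{E}[t]/n$ to $U_i$. For small enough $\varepsilon$, Theorem~\ref{thm:main} provides a relabeled padding $R$ of this profile in which, for all $i$,
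\[
f(R)(T_i)<\frac{rh_r-1}{n}\qquad\text{and}\qquad f(R)(U_i)<\frac{rh_r}{n}\le\frac12\text.
\]
Let $q$ be the uniform lottery over $a_1,\dots,a_r$. For $i\in N_g$, it assigns probability $1$ to every upper contour set containing $a_g$. All other upper contour sets are subsets of $U_i$ and receive probability $1-1/r\ge 1/2$. Hence, $q\succ_i^{\sd}f(R)$. For $r=2$, we have $rh_r=3$, so $f(R)(T_i)<2/n$ and $q(T_i)=1/2$.

For the last claim, let $f$ be a strongly $\sd$-strategyproof extension of $\rd$, and fix a profile $R$ and an agent $i$. Let the other agents switch, one at a time, to strict relations that rank $T_i$ last. No switch increases the probability of $T_i$. Then let $i$ break his ties, which leaves this probability unchanged. The resulting profile is strict, so $f(R)(T_i)\ge 1/n$, and no lottery $q$ satisfies $q(T_i)>n\,f(R)(T_i)$.
\end{proof}

If $r$ is large and $n$ is much larger, every agent thus almost never obtains a favorite, although a lottery that all agents prefer would almost always give him one. Without anonymity, the last inequality of the theorem still holds on average over the agents. To see this, apply the theorem to the average of $f$ over all permutations of the agents and pick the worst permutation. For $r=2$, this shows that every strongly $\sd$-strategyproof SDS on sufficiently many alternatives sometimes gives a favorite to fewer than two agents in expectation, although half of the agents share a favorite.

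We finally show that the linear loss can be avoided under weak strategyproofness. Call a nonempty set $S$ of agents \emph{cohesive} if $T_S=\bigcap_{j\in S}T_j$ is nonempty. \emph{Cohesive random dictatorship ($\crd$)} draws an agent $i$ uniformly at random, then draws a cohesive set $S\ni i$ with probability proportional to $\omega(S)=2^{n|S|}$, and returns $\rsd(R,T_S)$. It is a smoothed variant of the conditional utilitarian rule \citep{Dudd15}, and the following bound has the same order as the one that \citet{ABM20} obtained for that rule on dichotomous preferences.

\begin{theorem}\label{thm:weak}
For any number of alternatives, $\crd$ is an anonymous, neutral, \emph{ex post} efficient, and weakly $\sd$-strategyproof extension of $\rd$ that never returns a $(4n)^{1/3}$-improvable lottery.
\end{theorem}

\begin{proof}
Anonymity and neutrality are immediate, and $\crd$ extends $\rd$ because $T_S\subseteq T_i$. An alternative that Pareto-dominates an element of $T_S$ lies in $T_S$ itself, so \emph{ex post} efficiency is inherited from $\rsd$.

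For strategyproofness, suppose that agent $j$ misreports. Call a cohesive set $S\subseteq N-j$ \emph{false} if $T_S$ contains one of his reported favorites but none of his true ones. We first condition on drawing an agent $i\neq j$. Let $W$ be the total weight of the cohesive sets containing $i$ when $j$ is truthful, and let $e$ be the sum of $\omega(S+j)$ over all false sets $S\ni i$. After the misreport, the total weight is at most $W+e$. For a true upper contour set $U$ of $j$, let
\[
b_U=\sum_{S}\omega(S)\,\rsd(R,T_S)(A\setminus U)\le W\text,
\]
where $S$ ranges over the cohesive subsets of $N-j$ that contain $i$. If $j$ is truthful, the outcome lies outside $U$ with probability $b_U/W$. After the misreport, the same sets $S$ contribute at least $b_U$, because $\rsd$ is strongly $\sd$-strategyproof. Hence, if $e=0$, the probability of $U$ does not increase. For arbitrary $e$, the outcome lies outside $T_j$ with probability at least $(b_{T_j}+e)/(W+e)\ge b_{T_j}/W$, so the probability of $T_j$ does not increase.

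If $j$ himself is drawn, the truth gives him a favorite with certainty. Thus, if there is no false set, the truthful lottery stochastically dominates the manipulated one. If there is a false set $S$, the misreport leads with positive probability to drawing $j$ and then $S+j$, in which case he does not obtain a favorite. The overall probability of $T_j$ then strictly decreases. In neither case does $j$ strictly $\sd$-prefer the manipulated lottery.

Now let $p=\crd(R)$ and suppose that $q(T_j)>\alpha\,p(T_j)$ for all $j$. Let $s_j$ be the maximal size of a cohesive set containing $j$, let $\bar s$ be the average of these numbers, and let $s$ be their maximum. There are fewer than $2^n$ cohesive sets, so, given $i$, the drawn set has size $s_i$ with probability at least $1/2$. We make three estimates.

First, if $x$ is a favorite of exactly $k$ agents, each of them has $s_j\ge k$. Hence, $\sum_j q(T_j)/s_j\le 1$. As $p(T_j)\ge 1/n$, the harmonic mean of the numbers $s_j$ exceeds $\alpha$, and so does $\bar s$. Second,
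\[
s\ge\sum_{j\in N}q(T_j)>\alpha\sum_{j\in N}p(T_j)\ge\frac{\alpha\bar s}{2}>\frac{\alpha^2}{2}\text.
\]
Third, let $N^*=\{j\colon s_j=s\}$. This set contains every cohesive set of size $s$, and such a set is drawn with probability at least $|N^*|/(2n)\ge s/(2n)$. Therefore,
\[
s\ge\sum_{j\in N^*}q(T_j)>\alpha\sum_{j\in N^*}p(T_j)\ge\frac{\alpha s^2}{2n}\text.
\]
Combining the last two estimates gives $\alpha<2n/s<4n/\alpha^2$, that is, $\alpha<(4n)^{1/3}$.
\end{proof}

We do not claim that the exponent $1/3$ is optimal. Also, the number of alternatives in the proof of Theorem~\ref{thm:main} is at least exponential in $n$, and our results do not determine the loss of efficiency when there are only few alternatives.

\end{document}
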